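# A SHORT PROOF OF STRONG CONVERGENCE FOR A FORWARD-REFLECTED-BACKWARD SPLITTING METHOD IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Nakajo's strong convergence theorem for an anchored forward-reflected-backward splitting method. The theorem concerns a sum of a maximal monotone operator and a monotone Lipschitz mapping which has a zero, in a 2-uniformly convex and uniformly smooth Banach space. We keep the original range of parameters. The proof applies one inequality along one set of indices, and needs no preliminary bound on the iterates, no division into cases and no lemma on real sequences. We also show that the condition (I) assumed in the original theorem follows from its other hypotheses.

2020 *Mathematics Subject Classification.* 47H05, 47J25, 49J40.

*Key words and phrases.* Forward-reflected-backward splitting method, Halpern iteration, generalized projection, 2-uniformly convex Banach spaces.

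## 1. Introduction

In what follows, $E$ is a real Banach space, $E^*$ is its dual, $\langle\cdot,\cdot\rangle$ is the pairing between them and $\mathbb N=\{1,2,\dots\}$. We are concerned with finding a point of $F=(A+B)^{-1}0\ne\emptyset$, where $A\subset E\times E^*$ is maximal monotone and $B$ is monotone and Lipschitz continuous with a constant $L>0$. The forward-backward method of Lions and Mercier [7] and Passty [12] may fail to converge for such $B$, even in a Hilbert space. Tseng [18] obtained weak convergence there by evaluating $B$ twice in each step. Malitsky and Tam [9] obtained it with one evaluation, using the forward-reflected-backward method
$$x_{n+1}=J^A_{\lambda_n}\bigl(x_n-\lambda_nBx_n-\lambda_{n-1}(Bx_n-Bx_{n-1})\bigr),$$
where $J^A_{\lambda_n}$ is the resolvent of $A$ and $0<\inf_n\lambda_n\le\sup_n\lambda_n<1/(2L)$.

Nakajo [11] added an anchor $u\in E$ in the manner of Halpern [4] and studied
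$$x_{n+1}=J^A_{\lambda_n}J^{-1}\bigl(Jx_n-\lambda_nBx_n-\lambda_{n-1}(Bx_n-Bx_{n-1})-\alpha_n(Jx_n-Ju)\bigr).\tag{1}$$
Here $E$ is 2-uniformly convex and uniformly smooth, $J$ is its duality mapping, and $B$ is defined on a closed convex set containing the domain of $A$. The parameters satisfy $\alpha_n\in(0,1]$, $\alpha_n\to0$, $\sum_n\alpha_n=\infty$ and $0<\inf_n\lambda_n\le\sup_n\lambda_n<c/(2L)$, with $c$ as in Theorem 2.1 below. Under a further hypothesis, called the condition (I), [11, Theorem 3.4] asserts that $\{x_n\}$ converges strongly to the generalized projection $\Pi_Fu$. Its proof treats boundedness first and convergence afterwards, and each part is divided into two cases by means of Maingé's lemma [8].

Related anchored methods in Hilbert spaces were studied by Izuchukwu, Reich, Shehu and Taiwo [5] and by Semenov and Kharkov [16]. In [5], where the reflected term carries an extra factor $1-\alpha_n$, the proof consists of a boundedness lemma, a second recursive estimate, and a lemma of Saejung and Yotkaew [15] on real sequences which takes the place of the two cases.

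In this paper, we prove Nakajo's theorem without these steps. For an energy $a_n\ge0$ and $\varepsilon>0$, we consider the indices $n$ with
$$a_n-a_{n+1}<\varepsilon\alpha_n.$$
There are always infinitely many of them, so no cases arise. At these indices, the energy inequality divided by $\alpha_n$ bounds a sum of three nonnegative terms. This one bound shows that the corresponding iterates are bounded and that their residuals vanish. Since $\Pi_Fu$ is a minimizer, it also shows that their energy is eventually small. At all other large indices the energy decreases, and convergence follows.

Several ingredients come from earlier work. The energy and its estimate are due to Malitsky and Tam [9, Lemma 2.4] and, for (1), to Nakajo [11, (5) and (6)]. We derive the estimate anew from an inclusion for $A+B$ of the kind used in [9, (25)]. Attention to the indices at which a sequence fails to decrease is the idea of Maingé's lemma, and related arguments occur in hierarchical minimization; see Cabot [3]. Lemma 3.1 adapts the classical contraction argument for Lipschitz perturbations of maximal monotone operators [2]. The simplification lies in using the threshold $\varepsilon\alpha_n$ and drawing all the conclusions from the resulting inequality (8).

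## 2. Preliminaries

A Banach space $E$ is called 2-uniformly convex if its modulus of convexity satisfies $\delta_E(t)\ge kt^2$ on $[0,2]$ for some $k>0$. It is called uniformly smooth if $\lim_{t\to0}(\|x+ty\|-\|x\|)/t$ exists uniformly for unit vectors $x,y$. From now on, $E$ has both properties. Then $E$ is reflexive and strictly convex. The duality mapping $J$, determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, is a bijection of $E$ onto $E^*$ which is uniformly norm-to-norm continuous on bounded sets; see [17]. The constant in the bound for the step sizes comes from the following result of Xu [19].

**Theorem 2.1.** *There is $c>0$ such that $\|x+y\|^2\ge\|x\|^2+2\langle y,Jx\rangle+c\|y\|^2$ for all $x,y\in E$.*

We fix any such $c$ and put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. The function $\phi(\cdot,y)$ is convex and continuous, and hence weakly lower semicontinuous. Expanding the definition gives
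$$2\langle x-z,Jy-Jx\rangle=\phi(z,y)-\phi(z,x)-\phi(x,y)\tag{2}$$
for $x,y,z\in E$. From Theorem 2.1, and then from (2) with $z=y$, we obtain
$$\phi(x,y)\ge c\|x-y\|^2,\qquad\langle x-y,Jx-Jy\rangle\ge c\|x-y\|^2.\tag{3}$$
If $K\subset E$ is nonempty, closed and convex and $u\in E$, then $\phi(\cdot,u)$ has exactly one minimizer on $K$. It is the generalized projection $\Pi_Ku$; see [1, 6].

An operator $A\subset E\times E^*$, with domain $D(A)$, is monotone if $\langle x-y,x^*-y^*\rangle\ge0$ whenever $(x,x^*),(y,y^*)\in A$. It is maximal monotone if, in addition, it has no proper monotone extension. Resolvents are defined through the following theorem of Rockafellar [14].

**Theorem 2.2.** *If $A\subset E\times E^*$ is maximal monotone and $\lambda>0$, then for each $f\in E^*$ there is exactly one $y\in D(A)$ with $f\in Jy+\lambda Ay$.*

We write $y=(J+\lambda A)^{-1}f$ and $J^A_\lambda=(J+\lambda A)^{-1}J$.

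## 3. A main result

We begin with a description of the set of zeros.

**Lemma 3.1.** *Let $C\subset E$ be nonempty, closed and convex, let $A\subset E\times E^*$ be maximal monotone with $D(A)\subset C$, and let $B:C\to E^*$ be monotone and Lipschitz continuous with a constant $L>0$. Then*
$$(A+B)^{-1}0=\{p\in E:\langle y-p,y^*\rangle\ge0\ \text{ for all }(y,y^*)\in A+B\}.$$
*In particular, $(A+B)^{-1}0$ is closed and convex.*

*Proof.* The inclusion $\subset$ holds because $A+B$ is monotone. Let $p$ belong to the right-hand side. Take $0<\lambda<c/L$ and put $R=(J+\lambda A)^{-1}$. By (3) and the monotonicity of $A$,
$$c\|Rf-Rg\|^2\le\langle Rf-Rg,JRf-JRg\rangle\le\langle Rf-Rg,f-g\rangle$$
for $f,g\in E^*$, so $R$ is $(1/c)$-Lipschitz. Thus $y\mapsto R(Jp-\lambda By)$ is a contraction of $C$ into itself. Its fixed point $y$ satisfies $Jp-Jy\in\lambda(A+B)y$, whence
$$0\le\langle y-p,Jp-Jy\rangle\le-c\|y-p\|^2.$$
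Therefore $y=p$ and $0\in(A+B)p$. □

The next theorem is [11, Theorem 3.4] with the condition (I) omitted.

**Theorem 3.2.** *Let $E$ be a 2-uniformly convex and uniformly smooth Banach space, with $c$ as in Theorem 2.1, and let $C\subset E$ be nonempty, closed and convex. Let $A\subset E\times E^*$ be maximal monotone with $D(A)\subset C$, let $B:C\to E^*$ be monotone and Lipschitz continuous with a constant $L>0$, and suppose that $F=(A+B)^{-1}0\ne\emptyset$. Assume that*
$$0<\inf_{n\in\mathbb N}\lambda_n\le\sup_{n\in\mathbb N}\lambda_n<\frac{c}{2L},\qquad0<\alpha_n\le1,\qquad\alpha_n\to0,\qquad\sum_{n=1}^\infty\alpha_n=\infty.\tag{4}$$
*Then, for any $u\in E$ and $x_1,x_2\in C$, the sequence $\{x_n\}$ defined by (1) for $n\ge2$ converges strongly to $\Pi_Fu$.*

*Proof.* By Lemma 3.1, $z=\Pi_Fu$ exists. Put $\kappa=L\sup_n\lambda_n<c/2$ and, for $n\ge2$,
$$d_n=\|x_n-x_{n-1}\|,\qquad r_n=\lambda_{n-1}(Bx_n-Bx_{n-1}),$$
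$$a_n=\phi(z,x_n)-2\langle x_n-z,r_n\rangle+\frac c2d_n^2,\qquad b_n=\phi(z,x_n)+\phi(x_{n+1},u)-\phi(z,u).$$
Since $\|r_n\|\le\kappa d_n$, we have $2|\langle w,r_n\rangle|\le\kappa(\|w\|^2+d_n^2)$ for every $w\in E$. Together with (3), this gives
$$a_n\ge\frac c2\|x_n-z\|^2.\tag{5}$$
So it suffices to prove that $a_n\to0$.

(i) We estimate $a_n-a_{n+1}$. By the definition of the resolvent, (1) means that
$$v_n:=(1-\alpha_n)(Jx_n-Jx_{n+1})+\alpha_n(Ju-Jx_{n+1})+r_{n+1}-r_n\in\lambda_n(A+B)x_{n+1}.\tag{6}$$
We use in turn the monotonicity of $A+B$, the identity (2), the definition of $a_n$, and (3) with the bound on $r_n$:
$$\begin{aligned}
0&\le2\langle x_{n+1}-z,v_n\rangle\\
&=\phi(z,x_n)-\phi(z,x_{n+1})-\alpha_nb_n-(1-\alpha_n)\phi(x_{n+1},x_n)+2\langle x_{n+1}-z,r_{n+1}-r_n\rangle\\
&=a_n-a_{n+1}-\alpha_nb_n-(1-\alpha_n)\phi(x_{n+1},x_n)-2\langle x_{n+1}-x_n,r_n\rangle+\frac c2(d_{n+1}^2-d_n^2)\\
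&\le a_n-a_{n+1}-\alpha_nb_n-\Bigl(\frac c2-\kappa\Bigr)(d_n^2+d_{n+1}^2)+c\alpha_nd_{n+1}^2.
\end{aligned}$$
As $\alpha_n\to0$, there are $\delta>0$ and $N\ge2$ such that
$$a_n-a_{n+1}\ge\alpha_nb_n+\delta(d_n^2+d_{n+1}^2)\qquad(n\ge N).\tag{7}$$

(ii) We deduce that $a_n\to0$. Fix $\varepsilon>0$ and let
$$S=\{n\ge N:a_n-a_{n+1}<\varepsilon\alpha_n\}.$$
This set is infinite, since otherwise $\sum_n\alpha_n=\infty$ would force $a_n\to-\infty$, contrary to (5). Dividing (7) by $\alpha_n$, we get
$$\phi(z,x_n)+\phi(x_{n+1},u)+\frac{\delta}{\alpha_n}(d_n^2+d_{n+1}^2)<\phi(z,u)+\varepsilon\qquad(n\in S).\tag{8}$$
The three terms on the left are nonnegative. Hence, along $S$, the points $x_n$ and $x_{n+1}$ are bounded and $d_n,d_{n+1}\to0$. Since $J$ is uniformly continuous on bounded sets and $\inf_n\lambda_n>0$, it follows that $v_n/\lambda_n\to0$ along $S$.

Choose a subsequence of $S$ along which $\phi(x_{n+1},u)$ tends to its lower limit over $S$ and $x_{n+1}$ converges weakly, say to $p$. For every $(y,y^*)\in A+B$, (6) gives $\langle y-x_{n+1},y^*-v_n/\lambda_n\rangle\ge0$, and in the limit $\langle y-p,y^*\rangle\ge0$. Thus $p\in F$ by Lemma 3.1. By weak lower semicontinuity and the definition of $z$,
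$$\liminf_{S\ni n\to\infty}\phi(x_{n+1},u)\ge\phi(p,u)\ge\phi(z,u).$$
So (8) yields $\limsup_{S\ni n\to\infty}\phi(z,x_n)\le\varepsilon$.

By (7) and $d_n\to0$, we have $a_{n+1}\le a_n+\alpha_n\phi(z,u)=\phi(z,x_n)+o(1)$ along $S$. Hence there is $m\in S$ such that $a_{n+1}\le2\varepsilon$ for all $n\in S$ with $n\ge m$. For $n>m$ outside $S$, we have $a_{n+1}\le a_n$ by the definition of $S$. By induction, $a_n\le2\varepsilon$ for every $n>m$. Since $\varepsilon$ is arbitrary, $a_n\to0$. □

**Remark 3.3.** The condition (I) of [10, 11] reads as follows: if $\{u_n\}\subset C$ is bounded, $\inf_n\mu_n>0$, and $y_n=J^A_{\mu_n}J^{-1}(Ju_n-\mu_nBu_n)$ satisfies $\|u_n-y_n\|\to0$, then all weak cluster points of $\{u_n\}$ lie in $F$. We have not used it, but it always holds in the setting of Theorem 3.2. Indeed,
$$(Ju_n-Jy_n)/\mu_n+By_n-Bu_n\in(A+B)y_n,$$
and these elements tend to $0$ in norm. Lemma 3.1 then applies to each weak cluster point, as in (ii).

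## 4. Deduced results

Taking $C=E$ in Theorem 3.2 gives [11, Theorem 4.1] at once. We also recover [11, Theorem 4.2], which concerns the solution set
$$VI(C,B)=\{z\in C:\langle x-z,Bz\rangle\ge0\text{ for all }x\in C\}$$
of a variational inequality. Neither deduction requires the verifications of the condition (I) in [10].

**Theorem 4.1.** *Let $E$, $C$ and $B$ be as in Theorem 3.2. Assume (4) and $VI(C,B)\ne\emptyset$. For $u\in E$ and $x_1,x_2\in C$, define*
$$x_{n+1}=\Pi_CJ^{-1}\bigl(Jx_n-\lambda_nBx_n-\lambda_{n-1}(Bx_n-Bx_{n-1})-\alpha_n(Jx_n-Ju)\bigr)\qquad(n\ge2).$$
*Then $\{x_n\}$ converges strongly to $\Pi_{VI(C,B)}u$.*

*Proof.* Let $A=\{(y,y^*)\in C\times E^*:\langle w-y,y^*\rangle\le0\text{ for all }w\in C\}$. This is the subdifferential of the indicator function of $C$. That function is proper, convex and lower semicontinuous, so $A$ is maximal monotone [13]. Clearly $D(A)=C$ and $(A+B)^{-1}0=VI(C,B)$. If $y=J^A_\lambda x$, then $\langle y-w,Jx-Jy\rangle\ge0$ for all $w\in C$, and (2) gives $\phi(y,x)\le\phi(w,x)$. Thus $J^A_\lambda=\Pi_C$, and Theorem 3.2 applies. □

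When $E$ is a real Hilbert space, $J$ is the identity, generalized projections are metric projections, and we may take $c=1$. The two results of this section then become [11, Theorems 4.3 and 4.4].
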